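# Polynomial-Time Training of Random Deep Networks with Threshold Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with threshold activations can be trained to global optimality by convex programs, but these programs have exponential size in the input dimension, and learning is hard in the worst case. We show that typical deep threshold networks can nevertheless be learned in polynomial time. The target is a fully connected network with random weights, any constant depth, and non-increasing hidden widths proportional to the input dimension $d$. From $O(d^{3+\kappa})$ Gaussian examples with one-bit labels, our algorithm recovers every hidden weight matrix to relative error $d^{-c}$ and returns a classifier with test error $d^{-c}$. The degree of its running time does not depend on the depth. We first prove that a single third-moment tensor contains one rank-one term for each neuron of each layer. We then extract these terms with a robust tensor decomposition and complete the training by convex optimization.

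## 1 Introduction

A basic question about deep networks is whether their hidden layers can be learned efficiently from examples. The question is especially sharp for the threshold activation

$$\operatorname{sgn}(t)=2\cdot\mathbb 1\{t\ge0\}-1,$$

whose gradient vanishes almost everywhere. Ergen, Gulluk, Lacotte and Pilanci (2023) showed that regularized training of threshold networks is equivalent to a convex program over hyperplane arrangements. Their program has polynomial size when the rank of the data and the inner widths are constants. In high dimension it must be subsampled, which forfeits the guarantee. Our main result is that random deep threshold networks in high dimension can be learned in polynomial time with vanishing error, together with their hidden weights.

### 1.1 Why study random threshold networks?

- Some assumption on the target is needed. Under cryptographic assumptions, constant-depth networks are hard to learn, even on Gaussian inputs (Daniely and Vardi, 2021; Chen et al., 2022).
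- Independent Gaussian weights are the standard model of a typical network. They offer no sparsity, orthogonality or low-dimensional bottleneck to exploit.
- The model requires feature learning. No linear combination of polynomially many fixed features attains vanishing squared error (Proposition 5.1). In particular, this rules out convex programs over polynomially many arrangements sampled independently of the labels.

### 1.2 Related Work

The closest result is due to Daniely, Srebro and Vardi (2023). They learn random constant-depth networks with Lipschitz activations to error $\epsilon$ in time $d^{\operatorname{poly}(1/\epsilon)}$, or $d^{\operatorname{polylog}(1/\epsilon)}$ for certain smooth activations. Their method is polynomial regression. It allows general widths and input distributions, but it is polynomial only for constant $\epsilon$ and does not identify any weights. For random sign networks, Das et al. (2020) proved statistical query lower bounds that grow exponentially with depth. Cui et al. (2023) studied random deep networks of proportional width by the replica method, with $O(d)$ samples.

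Other guarantees for deep networks need additional structure. Arora et al. (2014) treat sparse random generative networks. The algorithm of Chen, Klivans and Meka (2021) takes time exponential in the number of neurons. Fornasier et al. (2022) and Fiedler et al. (2023) observed that Hessians of smooth networks expose products of weight matrices, which they call entangled weights, and they estimate these Hessians with function queries. The effective weights below are analogues of their objects, obtained here from random examples.

Janzamin et al. (2015) used third moments to learn networks with one hidden layer. Our decomposition starts from a matrix that Hopkins et al. (2016) introduced for overcomplete tensors with independent random components. Our components are dependent, have coefficients of very different sizes, and are mixed with an error that can be much larger than any one of them. We therefore use a different rounding procedure.

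### 1.3 Contributions

- In Theorem 2.1, we learn dense random threshold networks of any constant depth with vanishing error in polynomial time, and we recover their hidden weights. To our knowledge, neither guarantee was known for such networks with two or more hidden layers.
- In Theorem 2.3, we express the third moment of the network as a sum over all its neurons.
- In Theorem 3.1, we decompose overcomplete third-order tensors with incoherent components under arbitrary noise of polynomially small relative Frobenius norm.
- In Lemma 4.1, we show that a linear output layer with skip connections compensates for any small errors in the hidden weights.

**Table 1:** Guarantees for deep networks of constant depth.

| Result | Setting | Time | Guarantee |
|---|---|---|---|
| Ergen et al. (2023) | any data, threshold | exponential in the rank | global training optimum |
| Daniely et al. (2023) | random target, Lipschitz | $d^{\operatorname{poly}(1/\epsilon)}$ | test error $\epsilon$ |
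| Theorem 2.1 | random target, threshold | $d^{O(1)}$ | test error and weight error $d^{-c}$ |

**Notation and preliminaries:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants may depend on the fixed parameters $L,\gamma,\kappa$ below, and $\tilde O$ also hides powers of $\log d$. "W.h.p." means with probability $1-o(1)$ as $d\to\infty$. By Markov's inequality, a nonnegative variable of mean at most $a$ is $\tilde O(a)$ w.h.p.

The map $\operatorname{clip}_K$ replaces each singular value $s$ of a matrix by $\min(s,K)$. It is the Frobenius projection onto $\{\|\cdot\|\le K\}$, so it does not increase Frobenius distances. The map $\operatorname{off}$ sets to zero all entries of a tensor that have a repeated index.

## 2 Random deep threshold networks

Fix a depth $L\ge2$ and $\gamma\in(0,1]$. The widths are known and satisfy

$$d=m_0\ge m_1\ge\dots\ge m_{L-1}\ge\gamma d,\qquad m_L=1.$$

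The matrices $W_\ell\in\mathbb R^{m_\ell\times m_{\ell-1}}$ have independent $N(0,1/m_{\ell-1})$ entries. The target is

$$h_0=x,\qquad h_\ell=\operatorname{sgn}(W_\ell h_{\ell-1}),\qquad F(x)=W_Lh_{L-1},\qquad f(x)=\operatorname{sgn}F(x).\tag{1}$$

The learner receives independent examples $(x,y)$ with $x\sim N(0,I_d)$ and $y\in\{\pm1\}$. We fix $\kappa\in(0,1]$ and allow any label distribution with $\Pr[y\ne f(x)]\le d^{-\kappa}$.

**Theorem 2.1.** *There are $c=c(L,\gamma,\kappa)>0$, an absolute constant $C$, and a randomized algorithm that uses $2\lceil d^{3+\kappa}\rceil$ examples and time $O(d^C)$, with the following guarantees. They hold w.h.p. over the target, the examples and the algorithm.*

1. *It returns matrices $\hat W_1,\dots,\hat W_{L-1}$ such that, for some signed permutation matrices $\Pi_\ell$ with $\Pi_0=I$,*
$$\|\hat W_\ell-\Pi_\ell W_\ell\Pi_{\ell-1}^T\|_F\le d^{-c}\|W_\ell\|_F\qquad(1\le\ell<L).$$
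2. *It returns a classifier $\hat f$ with $\Pr[\hat f(x)\ne y]\le d^{-c}$. The classifier can be taken to be a depth-$L$ threshold network of polynomial size, with biases and with skip connections to its output.*

The signed permutations are unavoidable, since they do not change $f$.

### 2.1 The geometry of the effective weights

Define

$$A_\ell=W_\ell\cdots W_1,\qquad b^{(\ell)}=(W_L\cdots W_{\ell+1})^T,$$

with $A_0=I$ and $b^{(L)}=1$. For a neuron $i$ in layer $\ell$, its *effective weight* $a_i\in\mathbb R^d$ is the corresponding row of $A_\ell$, and $b_i$ is the corresponding entry of $b^{(\ell)}$. Let $N=m_1+\dots+m_{L-1}$, and let $A\in\mathbb R^{N\times d}$ stack $A_1,\dots,A_{L-1}$. Finally, put

$$\chi_\ell=\sum_{k=1}^{L-1}m_k\sum_{j=0}^{\min(k,\ell)}\frac1{m_j}\qquad(1\le\ell<L).$$

These numbers are bounded, and consecutive ones differ by at least 1.

**Lemma 2.2.** *The following hold w.h.p.*

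*(a) $\|W_\ell\|\le3$ for all $\ell$. Every entry of every product $W_k\cdots W_\ell$ with $k\ge\ell$ is $O(\log d/\sqrt d)$.*

*(b) For distinct hidden neurons, $|a_i|=1+\tilde O(d^{-1/2})$ and $|\langle a_i,a_j\rangle|=\tilde O(d^{-1/2})$.*

*(c) For every hidden neuron $i$ in layer $\ell$, $|Aa_i|^2=\chi_\ell+\tilde O(d^{-1/2})$.*

*(d) For any prescribed $t\in[d^{-1/3},1]$, at most $\tilde O(td)$ hidden neurons have $|b_i|\le t/\sqrt d$, and each $A_\ell$ has $O(td)$ singular values below $t^L$.*

Part (c) lets us read off the layer of a neuron from the unordered list of all effective weights.

### 2.2 The third moment contains every neuron

Let $\rho=\sqrt{2/\pi}$ and $T=\operatorname{off}\mathbb E_x[f(x)\,x^{\otimes3}]$.

**Theorem 2.3.** *W.h.p.,*

$$\Big\|\,T+\sum_{\ell=1}^{L}\rho^{L+2\ell-2}\sum_{i\in\text{layer }\ell}b_i\,a_i^{\otimes3}\Big\|_F=\tilde O(d^{-1/2}).\tag{2}$$

Informally, a cubic term corresponds to a tree joining three inputs to the output. An odd activation allows only odd branching, so the tree branches at exactly one neuron, which may lie in any layer. The deep structure thus appears in a single tensor with $O(d)$ components.

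## 3 Recovering the hidden layers

### 3.1 A robust tensor decomposition

For an order-three tensor $P$, let $P_\alpha$ be the $d\times d$ slice with first index $\alpha$. Let $P^\flat$ be the $d^2\times d$ matrix whose column $\alpha$ lists the entries of $P_\alpha$. Following Hopkins et al. (2016), define the $d^2\times d^2$ matrix

$$M(P,Q,S;\xi)=\sum_{\alpha,\beta}S(e_\alpha,e_\beta,\xi)\,P_\alpha\otimes Q_\beta .$$

Set $\omega=d^{-\kappa/15}$ and $R=\lceil100/\kappa\rceil$. Given a tensor $S$ and the number $N$, we proceed as follows.

1. Define $\bar S$ by $\bar S^\flat=\operatorname{clip}_{\log^2d}(S^\flat)$.
2. For $r=1,\dots,R$, draw $\xi_r\sim N(0,I_d)$. Take the symmetric part of $M(\bar S,\bar S,\bar S;\xi_r)$ and apply $\psi(t)=\operatorname{sgn}(t)(|t|-d^{-1/4})_+$ to its eigenvalues. Call the result $B_r$.
3. Let $P_{r,k}$ be the spectral projection of $B_r$ onto the window $[(k-\frac12)\omega,(k+\frac12)\omega)$. For $\mathbf k\in\mathbb Z^R$, put $P_{\mathbf k}=P_{R,k_R}\cdots P_{1,k_1}$.
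4. For every $\mathbf k\ne0$ with $\|P_{\mathbf k}\|_F\ge\frac12$, reshape a top left singular vector of $P_{\mathbf k}$ into a $d\times d$ matrix, and record a top left singular vector of that matrix.
5. Delete or add arbitrary unit vectors until there are $N$. These are the rows of $\hat U$.

**Theorem 3.1.** *Let $U$ have $N=O(d)$ unit rows $u_i\in\mathbb R^d$, with $\|U\|=O(1)$ and $|\langle u_i,u_j\rangle|=\tilde O(d^{-1/2})$ for $i\ne j$. Suppose*

$$S=\sum_{i=1}^N\lambda_iu_i^{\otimes3}+z^{\otimes3}+Z,\qquad \max_i|\lambda_i|=O(\log d),\qquad\|Z\|_F=\tilde O(d^{(1-\kappa)/2}),$$

*where the vector $z$ is arbitrary. Then w.h.p. there is a signed permutation $\Pi$ with*

$$\|\hat U-\Pi U\|_F^2\le\tilde O(\omega^{1/3}d)+O\big(\#\{i:|\lambda_i|<\omega^{1/6}\}\big).$$

The noise is far larger than the eigenvalue gaps of a single $B_r$, so its individual eigenvectors need not be informative. Coarse spectral windows are stable, however, and a constant number of independent windows isolates a component.

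### 3.2 How to construct the hidden layer weights?

Let $\hat T$ be the average of $\operatorname{off}(y\,x^{\otimes3})$ over the first half of the examples. Run the decomposition on $S=\sqrt d\,\hat T$, and let $\bar U=\operatorname{clip}_{3^L}(\hat U)$.

Assign each row $\bar u$ of $\bar U$ to the layer whose $\chi_\ell$ is closest to $|\bar U\bar u|^2$. Delete rows, or add zero rows, so that layer $\ell$ has $m_\ell$ rows. Call the resulting matrix $\hat A_\ell$, and set $\hat A_0=I$. Then solve the convex programs

$$\hat W_\ell\in\arg\min_{\|W\|\le3}\|W\hat A_{\ell-1}-\hat A_\ell\|_F.\tag{3}$$

**Lemma 3.2.** *There is a constant $\alpha\in(0,1]$ such that, w.h.p., there are signed permutations $\Pi_\ell$ with $\Pi_0=I$ and*

$$\|\hat W_\ell-\Pi_\ell W_\ell\Pi_{\ell-1}^T\|_F\le d^{1/2-\alpha}\qquad(1\le\ell<L).\tag{4}$$

## 4 Training the output layer

Accurate weights do not immediately give an accurate predictor. Their errors depend on the target, and small errors at many neurons may add coherently at the output. We show that the coherent part is linear in the earlier layers.

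For $\sigma\in(0,1)$, let $\phi(t)=\tanh(t/\sigma)$ and define

$$\hat p_0=x,\qquad\hat p_\ell=\phi(\hat W_\ell\hat p_{\ell-1}),\qquad\Phi(x)=(\hat p_0,\dots,\hat p_{L-1}).$$

**Lemma 4.1.** *For every $\alpha\in(0,1]$ there are $\beta,\beta'>0$ such that the following holds w.h.p. over the target, with $\sigma=d^{-\beta}$. For all matrices satisfying $\|\hat W_\ell\|\le3$ and (4), there is a vector $v$ with*

$$|v|\le d^{1/4},\qquad\mathbb E_x\big(\langle v,\Phi(x)\rangle-F(x)\big)^2\le d^{-\beta'}.$$

Set $\theta=d^{-\min(\beta',\kappa)/4}$. On the remaining $n=\lceil d^{3+\kappa}\rceil$ examples, solve

$$\hat v\in\arg\min_{|v|\le d^{1/4}}\ \frac1n\sum_{j=1}^n\Big(1-\frac{y_j\langle v,\Phi(x_j)\rangle}{\theta}\Big)_+,\tag{5}$$

and return $\hat f=\operatorname{sgn}\langle\hat v,\Phi\rangle$.

### 4.1 Training complexity

The decomposition uses $R=O(1)$ matrices of size $d^2\times d^2$. For each $r$, the squared Frobenius norms of all prefixes $P_{r,k_r}\cdots P_{1,k_1}$ sum to $d^2$. Extending a prefix cannot increase its norm, so at most $4d^2$ prefixes need to be kept at each level. Programs (3) and (5) are convex and have $O(d^2)$ variables.

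Inverse-polynomial numerical accuracy suffices throughout. In particular, the proof allows the spectral projections to be those of a small perturbation of $B_r$. The total time is therefore $O(d^C)$ with $C$ absolute.

## 5 A limit of fixed features

**Proposition 5.1.** *For every fixed positive integer $k$ there is $c_k>0$ with the following property. If $\mathcal V\subset L^2(N(0,I_d))$ has dimension at most $d^k$ and is chosen independently of the target, then*

$$\mathbb E_W\min_{g\in\mathcal V}\mathbb E_x(f(x)-g(x))^2\ge c_k-o(1).$$

Thus constant-degree polynomial regression and polynomially many random features leave a constant squared error, however many examples are available.

## 6 Conclusion

We proved that random threshold networks of any constant depth can be learned in polynomial time, with vanishing test error and recovery of all hidden layers. One moment tensor locates the neurons, and convex programs assemble the network.

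The result has limits. The exponent $c$ is small and decreases with depth, so we obtain neither exact recovery nor arbitrary accuracy $\epsilon$ in time $\operatorname{poly}(d,1/\epsilon)$. The guarantee concerns test error and weights, and does not concern the value of a weight decay objective. The proof also uses Gaussian inputs, non-increasing widths and an odd activation without biases. Removing these restrictions remains open.

## References

- S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.
- S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.
- S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML, 2023.
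- A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
- A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of random deep networks. SODA, 2020.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
- T. Ergen, H. I. Gulluk, J. Lacotte, M. Pilanci. Globally optimal training of neural networks with threshold activation functions. ICLR, 2023.
- C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. Applied and Computational Harmonic Analysis, 2023.
- M. Fornasier, T. Klock, M. Rauchensteiner. Robust and resource-efficient identification of two hidden layer neural networks. Constructive Approximation, 2022.
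- S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. STOC, 2016.
- M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.

# Appendix

## A Proofs of the results in the main paper

We use three standard Gaussian facts.

- **(G1)** If $W$ is $m\times p$ with $m\le p$ and independent $N(0,1/p)$ entries, then its $m$ singular values lie within $\sqrt{m/p}+u/\sqrt p$ of 1, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(G2)** If $w\sim N(0,I_p/p)$ and $B$ is a fixed matrix, then $|Bw|=\|B\|_F/\sqrt p+O(\|B\|\log d/\sqrt p)$ with probability $1-e^{-\Omega(\log^2d)}$.
- **(G3)** If $x\sim N(0,I)$ and $H$ is a smooth Lipschitz map with Jacobian $JH$, then $\mathbb E|H-\mathbb EH|^2\le\mathbb E\|JH\|_F^2$. This is the Poincaré inequality.

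### A.1 Lemma 2.2

*Proof.* The norm bound in (a) is (G1). An entry of $W_k\cdots W_\ell$ is the inner product of a row of $W_k$ with an independent vector, whose norm is bounded w.h.p. A Gaussian tail bound and a union bound give (a).

For a neuron $i$ in layer $\ell$, let $w_i$ be its row of $W_\ell$, so that $a_i=A_{\ell-1}^Tw_i$. If $j\ne i$ lies in layer $\ell$ or below, then $\langle a_i,a_j\rangle=\langle w_i,A_{\ell-1}a_j\rangle$ and the two vectors are independent. This proves the second claim of (b).

Treat the input coordinates as neurons of layer 0. We claim that, for $i$ in layer $\ell<L$ and $0\le k<L$,

$$|A_ka_i|^2=m_k\sum_{j=0}^{\min(k,\ell)}\frac1{m_j}+\tilde O(d^{-1/2}).\tag{6}$$

This is trivial for $k=\ell=0$. Induct on $\ell$, and then on $k$. By (G2), the following hold up to $\tilde O(d^{-1/2})$.

- For $k<\ell$, we have $|A_kA_{\ell-1}^Tw_i|^2=\|A_kA_{\ell-1}^T\|_F^2/m_{\ell-1}$. This is the average of $|A_ka_j|^2$ over layer $\ell-1$.
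- For $k=\ell$, separating row $i$ from the other rows of $W_\ell$ gives $|A_\ell a_i|^2=|a_i|^4+(m_\ell/m_{\ell-1})|A_{\ell-1}a_i|^2$.
- For $k>\ell$, we have $|A_ka_i|^2=(m_k/m_{k-1})|A_{k-1}a_i|^2$.

These relations prove (6). The case $k=0$ completes (b), and summing over $k\ge1$ gives (c).

Given $b^{(\ell+1)}$, the vector $b^{(\ell)}$ is Gaussian with covariance $|b^{(\ell+1)}|^2I/m_\ell$. Hence all $|b^{(\ell)}|=1+o(1)$ w.h.p., and Markov's inequality gives the first claim of (d).

For the second claim, we may assume $5td<m_{L-1}$. Delete $\lceil4td\rceil$ rows of a hidden matrix $W_k$. By (G1), all singular values of what remains are at least $t$ w.h.p. So $|W_k^Tu|\ge t|u|$ on a subspace of codimension $O(td)$. Composing these maps gives $|A_\ell^Tu|\ge t^L|u|$ on a subspace of codimension $O(td)$. ∎

### A.2 Theorem 2.3

For $G:\mathbb R^m\to[-1,1]$, let $G_k=\mathbb E[G(z)H_k(z)]$, where $z\sim N(0,I_m)$ and $H_k$ is the probabilists' Hermite tensor. The degree-$k$ part of the Hermite expansion of $G$ is $\langle G_k,H_k\rangle/k!$, and $\|G_k\|_F^2\le k!$.

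**Lemma A.1.** *Let $s$ be uniform on $\{\pm1\}^p$ or on the sphere of radius $\sqrt p$. Let $W$ be $m\times p$ with independent $N(0,1/p)$ entries, and let $G:\mathbb R^m\to[-1,1]$ be fixed and odd almost everywhere. For $k\in\{1,3\}$, put $\vartheta_k=\mathbb E[s_1^2\cdots s_k^2]=1+O(1/p)$. Then*

$$\mathbb E_W\Big\|\operatorname{off}\Big(\mathbb E_s[G(Ws)s^{\otimes k}]-\vartheta_k(W^T)^{\otimes k}G_k\Big)\Big\|_F^2=O(1/p).$$

*Proof.* Split $G=G^{\le}+G^{>}$ into its Hermite degrees at most $k$ and its Hermite degrees at least $k+2$.

The function $G^{\le}(Ws)$ is a polynomial in $s$ with leading part $\langle(W^T)^{\otimes k}G_k,s^{\otimes k}\rangle/k!$. By sign symmetry, a product of $k$ distinct coordinates of $s$ is orthogonal to every other monomial of degree at most $k$. So $G^{\le}$ contributes exactly the subtracted term.

Let $s'$ be an independent copy of $s$, and put $q=\langle s,s'\rangle/p$. Given $s$ and $s'$, the vectors $Ws$ and $Ws'$ are standard Gaussians with correlation $q$. Hence

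$$|\mathbb E_W\,G^{>}(Ws)G^{>}(Ws')|\le|q|^{k+2}.$$

Put $K=\langle\operatorname{off}s^{\otimes k},\operatorname{off}s'^{\otimes k}\rangle$. Orthogonality gives $\mathbb EK^2=O(p^k)$, and we have $\mathbb Eq^{2k+4}=O(p^{-k-2})$. The expected squared contribution of $G^>$ is at most $\mathbb E[|K||q|^{k+2}]$, which is $O(1/p)$ by Cauchy–Schwarz. ∎

*Proof of Theorem 2.3.* Let $G^{(\ell)}$ be the network output as a function of the preactivations of layer $\ell$. Thus

$$G^{(L)}=\operatorname{sgn},\qquad G^{(\ell-1)}(z)=G^{(\ell)}(W_\ell\operatorname{sgn}z).$$

The function $G^{(\ell)}$ is independent of $W_\ell$, and almost surely it is odd almost everywhere. For a neuron $i$ in layer $k\ge\ell$, let $r_{i,\ell}$ be its row of $W_k\cdots W_{\ell+1}$. This is a coordinate vector when $k=\ell$.

We prove by downward induction that, up to errors of norm $\tilde O(d^{-1/2})$,

$$G_1^{(\ell)}=\rho^{L-\ell+1}b^{(\ell)},\qquad G_3^{(\ell)}=-\sum_{k=\ell}^L\rho^{L-k+1+3(k-\ell)}\sum_{i\in\text{layer }k}b_i\,r_{i,\ell}^{\otimes3}.\tag{7}$$

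For $\ell=L$, this follows from $\mathbb E[z\operatorname{sgn}z]=\rho$ and $\mathbb E[(z^3-3z)\operatorname{sgn}z]=-\rho$.

For the induction step, let $s=\operatorname{sgn}z$, which is uniform on the cube. Conditionally on $s$, the coordinates of $z$ are independent. The conditional means of $z_j$, $z_j^2-1$ and $z_j^3-3z_j$ are $\rho s_j$, $0$ and $-\rho s_j$. With $Y_k=\operatorname{off}\mathbb E_s[G^{(\ell)}(W_\ell s)s^{\otimes k}]$, we therefore have exactly

$$G_1^{(\ell-1)}=\rho Y_1,\qquad G_3^{(\ell-1)}=\rho^3Y_3-\rho\sum_j(Y_1)_je_j^{\otimes3}.$$

Lemma A.1 gives $Y_k=\operatorname{off}((W_\ell^T)^{\otimes k}G_k^{(\ell)})+\tilde O(d^{-1/2})$. The map $(W_\ell^T)^{\otimes k}$ enlarges earlier errors by a factor of at most 27, and $W_\ell^Tr_{i,\ell}=r_{i,\ell-1}$.

It remains to remove $\operatorname{off}$. Fix a layer $k\ge\ell$ and write $r_i=r_{i,\ell-1}$ for its neurons. By Lemma 2.2(a), the entries of $\sum_ib_ir_i^{\otimes3}$ whose first two indices agree have total squared size

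$$\sum_j\Big|\sum_ib_ir_{ij}^2\,r_i\Big|^2\le9^L\sum_{i,j}b_i^2r_{ij}^4=\tilde O(1/d).$$

The other pairs of indices are symmetric. This proves (7).

Finally, $f(x)=G^{(1)}(W_1s)$ with $s=\sqrt d\,x/|x|$. The radius $|x|$ is independent of $s$, and $\mathbb E(|x|/\sqrt d)^3=1+O(1/d)$. Apply Lemma A.1 on the sphere and remove $\operatorname{off}$ as above. Since $r_{i,0}=a_i$, we obtain (2). ∎

### A.3 Theorem 3.1

*Proof.* Let $S_0=\sum_i\lambda_iu_i^{\otimes3}$.

**Clipping.** Let $V$ have columns $u_i\otimes u_i$. Its Gram matrix is nonnegative with row sums at most $\|U\|^2$, so $\|V\|\le\|U\|$. Hence $\|S_0^\flat\|=O(\log d)\le\log^2d$.

Adding the rank-one matrix $(z^{\otimes3})^\flat$ creates at most one singular value above $\log^2d$. After clipping, this sum therefore differs from $S_0^\flat$ by a matrix of rank at most two and norm at most $2\log^2d$. Since clipping does not increase distances,

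$$\|\bar S-S_0\|_F\le\|Z\|_F+3\log^2d=\tilde O(d^{(1-\kappa)/2}).$$

**The effect of the noise.** For any three tensors,

$$\mathbb E_\xi\|M(P,Q,S;\xi)\|_F^2=\|(P^\flat\otimes Q^\flat\otimes I)S\|_F^2.$$

The norm on the right is at most $\|P^\flat\|\|Q^\flat\|\|S\|_F$. It is also at most $\|P\|_F\|Q^\flat\|\|S^\flat\|$, and in this bound $P$ and $Q$ may be exchanged when $S$ is symmetric. With $Z'=\bar S-S_0$, trilinearity gives

$$M(\bar S,\bar S,\bar S)-M(S_0,S_0,S_0)=M(\bar S,\bar S,Z')+M(Z',\bar S,S_0)+M(S_0,Z',S_0).$$

So this difference has Frobenius norm $\tilde O(d^{(1-\kappa)/2})$ w.h.p.

**The noiseless matrix.** Expanding the slices gives

$$M(S_0,S_0,S_0;\xi)=\sum_{i,j}\lambda_i\lambda_j\,S_0(u_i,u_j,\xi)\,(u_i\otimes u_j)(u_i\otimes u_j)^T.$$

Here $S_0(u_i,u_j,\cdot)=\sum_k\lambda_k\langle u_i,u_k\rangle\langle u_j,u_k\rangle u_k$. Apart from the term $i=j=k$, the coefficients in this sum have squared norm $\tilde O(1/d+N/d^2)$. Since $\|U\|=O(1)$, w.h.p. we have, for all $i$ and $j$,

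$$S_0(u_i,u_j,\xi_r)=\mathbb 1\{i=j\}\lambda_i\langle u_i,\xi_r\rangle+\tilde O(d^{-1/2}).$$

Put $\mu_{r,i}=\lambda_i^3\langle u_i,\xi_r\rangle$. As $\|U\otimes U\|=O(1)$, the noiseless matrix is within $\tilde O(d^{-1/2})$ of $V\operatorname{diag}(\mu_r)V^T$ in operator norm.

Also $\|V^TV-I\|_F^2=\sum_{i\ne j}\langle u_i,u_j\rangle^4=\tilde O(1)$. The polar decomposition of $V$ thus gives orthonormal vectors $o_i$ with

$$\sum_i|o_i-u_i\otimes u_i|^2=\tilde O(1).\tag{8}$$

Let $D_r=\sum_i\mu_{r,i}o_io_i^T$. We have shown that the symmetric matrix formed in step 2 is $D_r+E+E'$, with $E$ and $E'$ symmetric, $\|E\|\le d^{-1/4}$ and $\|E'\|_F=\tilde O(d^{(1-\kappa)/2})$.

For symmetric matrices $X,X'$ with eigenvalues $x_a,x'_b$, let $\pi_{ab}$ be the squared inner product of the corresponding eigenvectors. The matrix $(\pi_{ab})$ is doubly stochastic, and

$$\|X-X'\|_F^2=\sum_{a,b}\pi_{ab}(x_a-x'_b)^2.\tag{9}$$

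It follows that $\psi$ does not increase Frobenius distances. Moreover, $\psi(D_r+E)$ has rank at most $N$ and is within $2d^{-1/4}$ of $D_r$ in operator norm. Consequently,

$$\|B_r-D_r\|_F\le\|E'\|_F+2d^{-1/4}\sqrt{2N}\le\omega^3\sqrt d.\tag{10}$$

**Stability of the windows.** Define $P^0_{r,k}$ and $P^0_{\mathbf k}$ from the matrices $D_r$ as in step 3. By unimodality, a centered Gaussian of any variance lies within $\omega^2$ of a window boundary with probability $O(\omega)$. Thus w.h.p. only $\tilde O(\omega d)$ eigenvalues of $D_r$ lie that close to a boundary. Its zero eigenvalues are at distance $\omega/2$ from every boundary.

The sum $\sum_k\|P_{r,k}-P^0_{r,k}\|_F^2$ equals twice the total weight $\pi_{ab}$ of the pairs of eigenvalues that lie in different windows. By (9) and (10), it is at most

$$\tilde O(\omega d)+2\omega^{-4}\cdot\omega^6d=\tilde O(\omega d).$$

Now replace the $R$ factors of $P_{\mathbf k}$ one at a time. Each family of spectral projections sums to the identity, so summing over its index preserves the total squared Frobenius norm. The triangle inequality gives

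$$\sum_{\mathbf k}\|P_{\mathbf k}-P^0_{\mathbf k}\|_F^2=\tilde O(\omega d).\tag{11}$$

**Isolation and rounding.** Let $\mathbf k(i)$ list the windows of $\mu_{1,i},\dots,\mu_{R,i}$. For $\mathbf k\ne0$, we have $P^0_{\mathbf k}=\sum_{i:\mathbf k(i)=\mathbf k}o_io_i^T$.

Call $i$ strong if $|\lambda_i|\ge\omega^{1/6}$. For strong $i$ and any $j\ne i$, both $\mu_{r,i}$ and $\mu_{r,i}-\mu_{r,j}$ have standard deviation at least $\sqrt\omega/2$. Each event $\mathbf k(i)=0$ or $\mathbf k(i)=\mathbf k(j)$ therefore has probability $O(\omega^{R/2})=O(d^{-3})$. So w.h.p. every strong $i$ has $\mathbf k(i)\ne0$ and $P^0_{\mathbf k(i)}=o_io_i^T$.

By (8) and (11), all but $\tilde O(\omega^{1/3}d)$ strong indices satisfy

$$\|P_{\mathbf k(i)}-o_io_i^T\|_F\le\omega^{1/3},\qquad|o_i-u_i\otimes u_i|\le\omega^{1/3}.$$

For each such index, step 4 records a vector within $O(\omega^{1/3})$ of $\pm u_i$.

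Every other recorded vector comes from one of the remaining indices, or from some $\mathbf k$ with $P^0_{\mathbf k}=0$. By (11), there are $\tilde O(\omega d)$ vectors of the latter kind. Step 5 changes no more rows than the total number of these exceptions. Each unmatched row contributes at most 4 to the squared error, which proves the theorem. ∎

### A.4 Lemma 3.2

*Proof.* The sampling error in $\hat T$ has expected squared Frobenius norm at most $d^3/n\le d^{-\kappa}$. By Bessel's inequality, the label noise changes its mean by a tensor of squared norm at most $6\,\mathbb E(y-f)^2\le24d^{-\kappa}$.

By Theorem 2.3 and Lemma 2.2, the tensor $\sqrt d\,\hat T$ satisfies the hypotheses of Theorem 3.1. For a hidden neuron $i$ in layer $\ell$, we take

$$u_i=a_i/|a_i|,\qquad\lambda_i=-\sqrt d\,\rho^{L+2\ell-2}b_i|a_i|^3.$$

The output neuron supplies the term $z^{\otimes3}$. By Lemma 2.2(d), only $\tilde O(\omega^{1/6}d)$ indices are not strong. Put $\zeta=d^{-\kappa/200}$. Since $\|A\|\le3^L$, we obtain

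$$\|\bar U-\Pi A\|_F\le\zeta\sqrt d,\qquad\|\bar U\bar U^T-\Pi AA^T\Pi^T\|_F=O(\zeta\sqrt d).$$

The numbers $|\bar U\bar u|$ are the row norms of $\bar U\bar U^T$. Lemma 2.2(c) and the gaps between the $\chi_\ell$ show that all but $O(\zeta^2d)$ rows are assigned to the correct layer. All rows have bounded norm, so

$$\|\hat A_\ell-\Pi_\ell A_\ell\|_F=O(\zeta\sqrt d)$$

for suitable signed permutations $\Pi_\ell$.

The matrix $\Pi_\ell W_\ell\Pi_{\ell-1}^T$ is feasible in (3) and has objective $O(\zeta\sqrt d)$. Hence $\Delta=\Pi_\ell^T\hat W_\ell\Pi_{\ell-1}-W_\ell$ satisfies

$$\|\Delta A_{\ell-1}\|_F=O(\zeta\sqrt d),\qquad\|\Delta\|\le6.$$

Since $m_{\ell-1}\le d$, the left singular vectors of $A_{\ell-1}$ form a basis. Split this basis at the singular value $t^L$, where $t=\zeta^{1/(L+1)}$. Lemma 2.2(d) gives

$$\|\Delta\|_F^2=O(t^{-2L}\zeta^2d+td)=O(td).$$

This proves (4) with $\alpha=\kappa/(600(L+1))$. ∎

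### A.5 Lemma 4.1

*Proof.* Since $\phi$ is odd, replacing $\hat W_\ell$ by $\Pi_\ell^T\hat W_\ell\Pi_{\ell-1}$ only permutes the features and changes their signs. We may therefore assume that $\Delta_\ell=\hat W_\ell-W_\ell$ satisfies $\|\Delta_\ell\|_F\le\eta\sqrt d$, where $\eta=d^{-\alpha}$. In this proof, $X\lesssim Y$ means $X\le\tilde O(\sigma^{-C_L})Y$, with $C_L$ depending only on $L$.

**Smoothing the target.** Define

$$p_0=x,\qquad t_\ell=W_\ell p_{\ell-1},\qquad p_\ell=\phi(t_\ell),\qquad F_\sigma=W_Lp_{L-1}.$$

Let $\epsilon_\ell=\mathbb E_{W,x}|h_\ell-p_\ell|^2/m_\ell$, so that $\epsilon_0=0$. The true and smoothed preactivations $t,t'$ of a neuron in layer $\ell$ satisfy $\mathbb E(t-t')^2=\epsilon_{\ell-1}$, and $t$ has bounded density. If $|t|\ge2s$ and $|t-t'|\le s$, then $|\operatorname{sgn}t-\phi(t')|\le\sigma/s$. Thus

$$\epsilon_\ell=O\big(s+(\epsilon_{\ell-1}+\sigma^2)/s^2\big).$$

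Choose $s=(\epsilon_{\ell-1}+\sigma^2)^{1/3}$ and induct. Since $\mathbb E_{W,x}(F-F_\sigma)^2=\epsilon_{L-1}$, we get w.h.p.

$$\mathbb E_x(F-F_\sigma)^2=\tilde O(\sigma^{3^{-L}}).\tag{12}$$

**The backward vectors are delocalized.** Put $D_\ell=\operatorname{diag}\phi'(t_\ell)$ and

$$g_{L-1}=W_L^T,\qquad\delta_\ell=D_\ell g_\ell,\qquad g_{\ell-1}=W_\ell^T\delta_\ell.$$

Then $g_0=\nabla F_\sigma$. When all $\|W_\ell\|\le3$, the quantities $|g_\ell|$, $|\delta_\ell|$, $\|Jp_\ell\|$ and $\|Jt_\ell\|$ are at most $(3/\sigma)^L$ for every $x$. We claim that, w.h.p. over the target,

$$\Gamma(x):=\max_{1\le\ell<L}\|g_\ell(x)\|_\infty\lesssim d^{-1/2}\tag{13}$$

outside a set of inputs of measure at most $d^{-10}$.

Fix $x$ with $|x|^2\ge d/2$. If $|p_{\ell-1}|^2\ge m_{\ell-1}/2$, the coordinates of $t_\ell$ are conditionally independent Gaussians of variance at least $1/2$. As $\sigma\to0$, Hoeffding's inequality gives $|p_\ell|^2\ge m_\ell/2$ in every hidden layer, with probability $1-e^{-\Omega(d)}$.

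For $2\le\ell<L$, let $Q$ be the projection orthogonal to $p_{\ell-1}$. Then

$$g_{\ell-1}=p_{\ell-1}\frac{\langle t_\ell,\delta_\ell\rangle}{|p_{\ell-1}|^2}+QW_\ell^T\delta_\ell.$$

The first term has entries $O(|\delta_\ell|/\sqrt d)$, because $\|p_{\ell-1}\|_\infty\le1$ and $|t_\ell|\le3|p_{\ell-1}|$.

Given the other layers, $\delta_\ell$ depends on $W_\ell$ only through $t_\ell$, and $t_\ell$ is independent of $W_\ell Q$. So the entries of the second term are conditionally Gaussian with variance at most $|\delta_\ell|^2/m_{\ell-1}$. The vector $g_{L-1}$ is itself Gaussian. Hence (13) holds for this $x$ with probability $1-e^{-\Omega(\log^2d)}$. Fubini's theorem and Markov's inequality prove the claim.

From now on the target is fixed, the $\hat W_\ell$ are arbitrary, and expectations are over $x$.

**Forward errors.** Each $p_\ell$ is odd and so has mean zero. By (G3), $\mathbb E|\Delta_\ell p_{\ell-1}|^2\lesssim\eta^2d$. With $\hat t_\ell=\hat W_\ell\hat p_{\ell-1}$, we have

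$$\hat t_\ell-t_\ell=\hat W_\ell(\hat p_{\ell-1}-p_{\ell-1})+\Delta_\ell p_{\ell-1}.$$

Induction gives $\mathbb E|\hat t_\ell-t_\ell|^2\lesssim\eta^2d$.

Put $\hat D_\ell=\operatorname{diag}\phi'(\hat t_\ell)$. Where (13) holds, we use $|(\hat D_\ell-D_\ell)g_\ell|\le\sigma^{-2}\Gamma|\hat t_\ell-t_\ell|$. On the exceptional set, the same vector has norm $\lesssim1$. Therefore

$$\mathbb E|(\hat D_\ell-D_\ell)g_\ell|^2\lesssim\eta^2.\tag{14}$$

**Backward errors.** Differentiating the backward recursion gives

$$\|J\delta_\ell\|\le\sigma^{-2}\Gamma\|Jt_\ell\|+\sigma^{-1}\|Jg_\ell\|,\qquad\|Jg_{\ell-1}\|\le3\|J\delta_\ell\|.$$

Since $Jg_{L-1}=0$, we obtain $\|J\delta_\ell\|\lesssim\Gamma$. By (G3) and (13),

$$\mathbb E|\Delta_\ell^T(\delta_\ell-\mathbb E\delta_\ell)|^2\le\|\Delta_\ell\|_F^2\,\mathbb E\|J\delta_\ell\|^2\lesssim\eta^2.\tag{15}$$

We cancel the remaining mean term with the skip connections. Set

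$$v_{L-1}=W_L^T,\qquad v_{\ell-1}=-\Delta_\ell^T\,\mathbb E\delta_\ell\quad(1\le\ell<L),$$

so that $|v|=O(\sigma^{-L})$. The gradient of $\langle v,\Phi\rangle$ is $\hat g_0$, where $\hat g_{L-1}=g_{L-1}$ and $\hat g_{\ell-1}=\hat W_\ell^T\hat D_\ell\hat g_\ell+v_{\ell-1}$. Subtracting the two recursions gives

$$\hat g_{\ell-1}-g_{\ell-1}=\hat W_\ell^T\hat D_\ell(\hat g_\ell-g_\ell)+\hat W_\ell^T(\hat D_\ell-D_\ell)g_\ell+\Delta_\ell^T(\delta_\ell-\mathbb E\delta_\ell).$$

By (14), (15) and induction, $\mathbb E|\hat g_0-g_0|^2\lesssim\eta^2$. Both $\langle v,\Phi\rangle$ and $F_\sigma$ are odd, so (G3) yields

$$\mathbb E(\langle v,\Phi\rangle-F_\sigma)^2\lesssim d^{-2\alpha}.$$

Choose $\beta>0$ with $\beta C_L<\alpha$ and $\beta L<1/4$. Together with (12), this proves the lemma. ∎

### A.6 Theorem 2.1

*Proof.* Part 1 follows from Lemma 3.2, since $\|W_\ell\|_F=\Theta(\sqrt d)$ w.h.p. for each hidden layer. The running time was bounded in Section 4.1.

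For every $x$, the variable $F(x)$ is standard Gaussian over the target. Thus w.h.p.

$$\mathbb E_xF^2=\tilde O(1),\qquad\Pr_x[|F|\le\theta]=\tilde O(\theta).$$

Let $v$ be the vector of Lemma 4.1. Its loss in (5) is pointwise at most

$$\frac{|\langle v,\Phi\rangle-F|}{\theta}+\mathbb 1\{|F|\le\theta\}+\frac{2|F|}{\theta}\mathbb 1\{y\ne f\}.$$

Both $d^{-\beta'}$ and $d^{-\kappa}$ are at most $\theta^4$. By Cauchy–Schwarz, the expected loss of $v$ is $\tilde O(\theta)$.

The examples in (5) are independent of $\Phi$, and $\mathbb E|\Phi|^2\le Ld$. By symmetrization and contraction, the expected largest deviation between empirical and population loss over $|v|\le d^{1/4}$ is

$$O\big(d^{1/4}\theta^{-1}\sqrt{d/n}\big)=O(d^{-1/2}),$$

where we used $\theta\ge d^{-1/4}$. Hence $\hat v$ has population loss $\tilde O(\theta)$ w.h.p. This loss bounds the classification error.

To obtain a threshold network, replace $\phi$ by a step function that is uniformly within $d^{-2}$ of it. This takes $O(d^2)$ threshold units per neuron. It changes $\langle\hat v,\Phi\rangle$ by $O(d^{1/4}\sigma^{-L}d^{-3/2})=O(1/d)$ at every input, so the loss remains $\tilde O(\theta)$. ∎

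### A.7 Proposition 5.1

*Proof.* Condition on $W_2,\dots,W_L$. Let $\nu_a$ be the squared norm of the degree-$a$ Hermite part of $G^{(1)}$, so that $\sum_a\nu_a=1$. With $q=\langle x,x'\rangle/(|x||x'|)$, we have

$$\mathbb E_{W_1}f(x)f(x')=\sum_a\nu_aq^a.$$

The operator $Q_a$ with kernel $q^a$ is positive semidefinite and has trace one. Let $P$ be the projection onto $\mathcal V$. For $a>k$, Cauchy–Schwarz gives

$$\operatorname{tr}(PQ_a)\le d^{k/2}\big(\mathbb Eq^{2k+2}\big)^{1/2}=O(d^{-1/2}).$$

Therefore $\mathbb E_{W_1}\|f-Pf\|_{L^2}^2\ge\sum_{a>k}\nu_a-o(1)$.

Fix an odd $a>k$, and let $s_a\ne0$ be the coefficient of $\operatorname{sgn}$ on the normalized Hermite polynomial of degree $a$. Since $G^{(1)}(z)$ depends only on $\operatorname{sgn}z$, its coefficient on that polynomial in $z_j$ is $(s_a/\rho)(G_1^{(1)})_j$. By (7), w.h.p.

$$\nu_a\ge s_a^2\rho^{2L-2}-o(1).$$

Averaging over the remaining layers completes the proof. ∎
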